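# The Worst-Case Number of Local Minima of Interval Gradient Underestimators in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** An interval enclosure $G$ of the gradient of a function of $n$ variables turns each of $N$ function values into a polyhedral cone lying below the graph. The maximum of these cones is the multivariate saw-tooth cover. We count its strict local minima, and the connected components of the region where it is below the best known value. For every $G$ whose components contain $0$ in their interior, the worst case of both numbers, over all functions and evaluation points, is
$$N^{\,n-(2+o(1))\,n/\log_2 n}.$$
Here $N\to\infty$ first, and $o(1)$ refers to $n\to\infty$. For spherical or cubical cones the number of components has exponent at most $\lceil n/2\rceil$. The lower estimate rests on a new family of admissible simplexes, and the upper estimate on chains of lattices generated by 0/1 vectors.

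**Key Words:** Global optimization, Interval gradient, Polyhedral cone, Admissible simplex, Saw-tooth cover, Region of uncertainty.

## 1 Introduction

This paper concerns the enclosure obtained when an interval gradient is combined with all the available values of a function. We ask how many local minima it can have, and into how many pieces it can break the region that remains to be searched.

The problem is
$$\text{Minimize } f(x),\quad x\in X,$$
where $X\subset\mathbb R^n$ is a box with nonempty interior and $f$ is differentiable. We are given intervals $G_i=[g_i^L,g_i^U]$ containing $\partial f/\partial x_i$ on $X$. We assume that the monotonicity test eliminates no variable:
$$g_i^L<0<g_i^U,\qquad i=1,\dots,n. \tag{1}$$
By the mean value theorem, each evaluation point $x$ gives the underestimation
$$\varphi_x(y)=f(x)+\sum_{i=1}^n\min\{g_i^L(y_i-x_i),\ g_i^U(y_i-x_i)\}.$$
The *cover* is $\Phi=\max_x\varphi_x$. It interpolates the data and its gradient lies in $G$ wherever it exists, so the mean value inequalities imply no better bound. If $\tilde f$ is the smallest computed value, the *region of uncertainty* is
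$$U=\{y\in X:\ \Phi(y)<\tilde f\}.$$

For $n=1$ this is the construction of Piyavskii [15] and Shubert [16], whose list of local minima has linear size. Mladineo [12] extended it with spherical cones. Messine and Lagouanelle [11] used the polyhedral cones $\varphi_x$, keeping for reasons of cost to $n+1$ vertices of $X$ that form an *admissible simplex*. Hansen, Lagouanelle and Messine [9] showed that every admissible simplex contains Baumann's optimal center [3]. Once interior points are used, the cover is in general no longer convex on $X$.

The closest counting results come from computational geometry. With spherical cones, $U$ is the complement of a union of balls, and power diagrams give $O(N^{\lceil n/2\rceil})$ components [2]. Boissonnat, Sharir, Tagansky and Yvinec [4] proved the same bound for unions of cubes and for Voronoi diagrams in the maximum norm. An interval gradient leads instead to weighted $\ell_1$ diagrams; in the unweighted case [4] gives the order $N^2$ for $n=3$. The general bound for piecewise linear envelopes has exponent $n$ [14]. Unions of translates with many holes are constructed in [1], but with convex bodies of unbounded complexity. For the cones $\varphi_x$ we know of no published estimate that decides between exponents near $n/2$ and exponents near $n$.

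Fix $X$ and $G$. Let $M(N)$ be the largest possible number of strict local minimizers of $\Phi$ on $X$, and $C(N)$ the largest possible number of components of $U$. Both maxima are over all differentiable $f$ with gradient in $G$ and all sets of at most $N$ evaluation points in $X$. Logarithms are in base 2.

**Theorem 1.** *There is a sequence $\varepsilon_n=O(1/\sqrt{\log n})$ with the following property. For every sufficiently large $n$, every box $X$ as above, every $G$ satisfying (1), and all $N\ge N_0(n,G)$,*
$$N^{\,n-(2+\varepsilon_n)n/\log n}\ \le\ M(N),\,C(N)\ \le\ N^{\,n-(2-\varepsilon_n)n/\log n}.$$

Thus a method that lists the local minima of the cover faces, in the worst case, almost the full exponent $n$. This holds however close $G$ is to passing the monotonicity test. The correction $2n/\log n$ is also the answer to the coin-weighing problem [8], [10], although no result on that problem is used here.

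Section 2 normalizes the cones. Section 3 proves the lower estimate, and section 4 the upper estimate.

## 2 Underestimating polyhedral cones

Let
$$p_i=\frac{\min\{|g_i^L|,\,g_i^U\}}{g_i^U-g_i^L}\in(0,\tfrac12].$$
Up to reflections, $p$ is the relative position of Baumann's center in $X$. Multiply the $i$-th coordinate by $g_i^U-g_i^L$ if $g_i^U\le|g_i^L|$, and by the opposite number otherwise. In the new coordinates,
$$\varphi_x(y)=f(x)+p\cdot(y-x)-\sum_i(y_i-x_i)^+ .$$
Hence, with weights $d_x=p\cdot x-f(x)$,
$$\Phi(y)=p\cdot y-\Psi(y),\qquad \Psi=\min_x h_x,\qquad h_x(y)=d_x+\sum_i(y_i-x_i)^+. \tag{2}$$
Any function $\Psi$ of this form, with arbitrary weights, is called an *envelope*, and the indexed points $x$ are its *sites*.

For $b\in\{0,1\}^n$ define the *intercept* $c(x,b)=d_x-b\cdot x$. Then
$$h_x(y)=\max_b\,\{c(x,b)+b\cdot y\}.$$
The maximum is attained at $b$ exactly when $y_i\ge x_i$ for $b_i=1$ and $y_i\le x_i$ for $b_i=0$. We then call $(x,b)$ *compatible* with $y$. It is *active* at $y$ if in addition $h_x(y)=\Psi(y)$.

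**Definition 2.** A point $y$ is a *vertex* if the vectors $b$ of its active pairs affinely span $\mathbb R^n$. An envelope is *generic* if, for each $b$, different sites have different intercepts. We write $V(n,N)$ for the largest number of vertices of a generic envelope with at most $N$ sites.

Genericity is the weighted form of the weak general position of [6]. It can be obtained by an arbitrarily small change of the weights.

**Property 3.** *Both $M(N)$ and $C(N)$ are at most $3^nV(n,N)$.*

*Proof.* Take finitely many components of $U$, or small disjoint balls in $X$ around finitely many strict local minimizers. Each such set $O$ is relatively open, and contains a point where $\Phi$ is smaller than anywhere on the relative boundary of $O$. This survives a small change of the weights. The restriction of $\Psi$ to the affine hull of a face of $X$ is again an envelope, and we choose the change so that all these restrictions are generic.

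Let $y$ be the lexicographically first minimizer of $\Phi$ on $\overline O$. It lies in $O$, and in the relative interior of some face of $X$. Suppose it is not a vertex of the restriction to that face. Then some $v\ne0$ parallel to the face has the same product with all active $b$. So $\Phi$ is affine, hence constant, on a short segment centered at $y$. This contradicts the choice of $y$.

There are $3^n$ faces, and $V(n',N)\le V(n,N)$ for $n'\le n$, as one sees by appending zero coordinates to the sites. ∎

**Property 4.** *Let values $f(x)$ be prescribed at finitely many points, with $\varphi_x(x')<f(x')$ whenever $x\ne x'$. Then some $C^\infty$ function with gradient in $G$ takes these values.*

*Proof.* The inequalities persist when $G$ is replaced by $(1-\epsilon)G$, which lies in the interior of $G$ by (1). The corresponding cover interpolates the values. Mollify it, and correct the small interpolation errors with fixed bump functions of disjoint supports. ∎

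## 3 Covers with many local minima

We first build a system of equations with many solutions. We then adjust it so that its rows, with the origin, span a simplex containing $p$; following [9], [11], we call such a simplex *admissible*. Finally, we turn the solutions into local minimizers of a cover.

### 3.1 Layered systems

A *stair equation* has one of the forms
$$b\cdot y=0\qquad\text{or}\qquad b\cdot y+H(y_k)=0\quad(b_k=0),$$
where $b$ is a 0/1 vector, called the *row*, and $H$ is continuous and piecewise affine with slopes 0 and 1.

A system with one stair equation for each variable is *layered* if the variables are split into ordered layers so that the row of variable $t$ is the unit vector $e_t$ plus a 0/1 vector supported on earlier layers. The argument of $H$ may belong to a later layer.

**Lemma 5.** *Let $T\ge2$, let $q\ge2^{T-1}$ be prime, and let $1\le R\le q^2$. For every $m\ge1$ there is a layered system with $3T$ layers and $T(R+2^{T-1}q+1)$ variables such that:*

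1. *its rows do not depend on $m$, and each function $H$ has at most $2m$ breakpoints;*
2. *it has a set of $m^{(T-1)R}$ solutions, bounded independently of $m$;*
3. *at each of these solutions, each $H$ is constant within distance $\delta=\frac14(4m)^{1-T}$ of its argument.*

*Proof.* Choose a set $\Omega$ of $R$ points in the plane $\mathbb F_q^2$. Let $\mathcal L$ consist of the $2^{T-1}q$ lines of $2^{T-1}$ parallel classes. For $j=1,\dots,T$, block $j$ consists of three successive layers:
$$\{y_{j,\omega}:\omega\in\Omega\},\qquad\{u_{j,\ell}:\ell\in\mathcal L\},\qquad\{u_j\}.$$
The equations of the last two layers are
$$u_{j,\ell}+\sum_{\omega\in\ell\cap\Omega}y_{j,\omega}=0,\qquad u_j+\sum_{\ell}u_{j,\ell}+\sum_\omega y_{j,\omega}=0. \tag{3}$$

These equations allow multiplication by an integer to be written with 0/1 coefficients. (Incidence geometries serve a similar purpose in Bukh's low-rank matrices [5].) Let $1\le c\le2^{T-1}$, and choose $c$ lines of $\mathcal L$ through $\omega$. Their equations pairwise share only the variable $y_{j,\omega}$, so the other variables in them add up to $-c\,y_{j,\omega}$. Let $S_{j,\omega,c}$ be the sum of all the variables of block $j$ except these other variables. The whole block adds up to zero, so (3) implies
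$$S_{j,\omega,c}=c\,y_{j,\omega}. \tag{4}$$

Next, put $\delta_j=(4m)^{-j}$ and
$$H(\xi)=\min_{a=0,\dots,m-1}\{a+(\xi-2a-\tfrac12)^+\},\qquad H_j(\xi)=\delta_jH(\xi/\delta_j).$$
Then $H=a$ on $[2a-\frac12,2a+\frac12]$ for $a=0,\dots,m-1$. The equation of $y_{j,\omega}$ is
$$y_{j,\omega}+\sum_{i<j}S_{i,\omega,2^{j-i}}+H_j(y_{j+1,\omega})=0, \tag{5}$$
where the last term is omitted for $j=T$. The system (3), (5) is layered and satisfies item 1.

Choose arbitrary digits $a_{j,\omega}\in\{0,\dots,m-1\}$ for $1\le j<T$, and put $a_{0,\omega}=a_{T,\omega}=0$. Set
$$y_{j,\omega}=2\delta_{j-1}a_{j-1,\omega}-\delta_ja_{j,\omega},$$
and define the other variables by (3). By telescoping,
$$\sum_{i\le j}2^{j-i}y_{i,\omega}=-\delta_ja_{j,\omega}. \tag{6}$$
For $j<T$ we have $y_{j+1,\omega}/\delta_j\in(2a_{j,\omega}-\frac14,\,2a_{j,\omega}]$. This proves item 3 and gives $H_j(y_{j+1,\omega})=\delta_ja_{j,\omega}$. Equation (5) now follows from (4) and (6).

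By (6), different digits give different solutions. They are bounded because $|y_{j,\omega}|\le1$. ∎

### 3.2 Construction of an admissible simplex

Consider a layered system with $h$ nonempty layers and $n'$ variables. Let $D$ be the least integer with $(2/3)^D\le1/(4n)$, and assume
$$n\ge n'+1+hD. \tag{7}$$
We assign the variables to coordinates of $\mathbb R^n$ and add one equation $b\cdot y=0$ for each remaining coordinate.

The algorithm keeps a set $A$ of unassigned coordinates and a residual $\rho\ge0$. To *pivot on* $i\in A$ means:

- add the row $b$ that is the indicator of $\{j\in A:\rho_j\ge\rho_i\}$, with weight $\alpha=\rho_i$;
- replace $\rho$ by $\rho-\alpha b$, and remove $i$ from $A$.

**Algorithm 1**

- Set $A=\{1,\dots,n\}$ and $\rho=p$.
- Pivot on a smallest coordinate of $p$. The added row is $\mathbf 1=(1,\dots,1)$.
- For each layer, from the first to the last:
  - Repeat $D$ times: with $\bar\rho=\max_{j\in A}\rho_j$, pivot on an $i\in A$ whose residual is smallest subject to $\rho_i\ge\bar\rho/3$.
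  - Assign the variables of the layer to the coordinates of $A$ with the largest residuals, and remove these from $A$.
- For each remaining $i\in A$, add the row $e_i$ with weight $\rho_i$.

**Lemma 6.** *Assume (7), and let $p\in(0,\frac12]^n$ be arbitrary. The added equations determine the remaining coordinates as linear functions of the original variables. The rows $b^1,\dots,b^n$ of the enlarged system are linearly independent, and $p$ is interior to*
$$\Pi=\operatorname{conv}\{b^t,\ \mathbf 1-b^t:\ t=1,\dots,n\}.$$

*Proof.* List the original variables by layers, then the coordinates treated in the last step, then the pivots in reverse order. In this order the matrix of rows is unit triangular. This proves the first two assertions.

We now write $p$ as a nonnegative combination of the rows. At a step of the inner loop, the new maximum satisfies
$$\bar\rho'\le\max\{\bar\rho-\rho_i,\ \bar\rho/3\}.$$
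Therefore
$$\bar\rho'\le\tfrac23\bar\rho,\qquad \rho_i\le\tfrac32(\bar\rho-\bar\rho'). \tag{8}$$
The second inequality also holds for the initial pivot.

A residual does not change after its coordinate leaves $A$, and the final residual of a pivot is zero. If original variable $t$ lies in an earlier layer than $t'$, the first inequality of (8) gives $\rho_{t'}\le\rho_t/(4n)$ for the final residuals. Define the weights of the original rows, from the last layer to the first, by
$$\alpha_t=\rho_t-\sum_{t'\text{ in later layers}}b^{t'}_t\alpha_{t'}.$$
By induction $0\le\alpha_t\le\rho_t$. Together with the weights of the added rows, this gives $p=\sum_t\alpha_tb^t$.

By (8), the first $D+1$ pivots have total weight at most $3/4$. The residual left after them has coordinate sum at most $1/8$. It is the weighted sum of all the other rows, which are nonzero 0/1 vectors, so these have total weight at most $1/8$. Hence $\sum_t\alpha_t\le7/8$, and the simplex with vertices $0,b^1,\dots,b^n$ is admissible.

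In this convex combination both $0$ and $\mathbf 1$ have positive weight. So $p$ is a convex combination of points of $\Pi$ in which $\frac12\mathbf 1$ has positive weight. The polytope $\Pi$ is full-dimensional and symmetric about $\frac12\mathbf 1$. Thus $\frac12\mathbf 1$ is interior to it, and so is $p$. ∎

### 3.3 Choice of the evaluation points

**Theorem 7.** *For all large $n$ there is an integer*
$$k(n)\ge n-\frac{2n}{\log n}-O\!\left(\frac{n\log\log n}{\log^2n}\right)$$
*such that, for every $G$ satisfying (1) and all large $N$, both $M(N)$ and $C(N)$ are at least $c\,N^{k(n)}$, with $c=c(n,G)>0$. For $M(N)$ one may take $f$ constant, and for $C(N)$ one may take $f$ of class $C^\infty$.*

*Proof.* Choose a prime $q\in[\sqrt n,2\sqrt n]$ and put
$$T=\lfloor\tfrac12\log n-3\log\log n\rfloor,\qquad R=\left\lfloor\frac{n-1-3TD}{T}\right\rfloor-2^{T-1}q-1.$$
We have $2^{T-1}q\le n/\log^3n$ and $D=O(\log n)$. So for large $n$ the hypotheses of Lemma 5 and condition (7) hold. Moreover
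$$k(n):=(T-1)(R-1)\ge n-\frac nT-O\!\left(\frac n{\log^2n}\right),$$
which has the announced form.

Let $\psi_t(y)=0$, $t=1,\dots,n$, be the system of Lemma 5 enlarged by Algorithm 1. Its rows do not depend on $m$. Its $m^{(T-1)R}$ distinguished solutions lie in $[-W+1,W-1]^n$ for some $W$ independent of $m$. We first produce data for which
$$\Psi(y)=\min_t\min\{\psi_t(y),\ \mathbf 1\cdot y-\psi_t(y)\}\qquad\text{on }[-W,W]^n. \tag{9}$$

*The evaluation points.* Each of the $2n$ functions in (9) has the form $\sum_{i\ne j}b_iy_i+g(y_j)$, where $b_i\in\{0,1\}$ and $g$ has slopes 0 and 1. On $[-W,W]$,
$$g(\xi)=\min_\tau\{g(\tau)+(\xi-\tau)^+\},$$
where $\tau$ runs over $\pm W$ and the breakpoints between them. Indeed, every term is at least $g(\xi)$. Equality holds for the right end of a flat piece containing $\xi$, or the left end of a rising one.

For each $\tau$ define a site $x$ by $x_j=\tau$ and $x_i=(1-2b_i)E$ for $i\ne j$, where $E\ge W$ is still to be chosen. Give every site the same value $f(x)=F$. On $[-W,W]^n$,
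$$h_x(y)=\sum_{i\ne j}b_iy_i+(y_j-\tau)^++p_j\tau+E\sum_{i\ne j}|b_i-p_i|-F.$$
The coefficient of $E$ is positive. If $F$ is large, we can therefore choose $E\ge W$ for each site so that the constant term equals $g(\tau)$. This gives (9) with at most $2n(2m+2)$ sites.

A translation and a homothety, with the values scaled accordingly, bring the whole configuration into any prescribed box. We may thus suppose that $X$ contains the sites and $[-W,W]^n$.

*Local minima.* Let $y^*$ be a distinguished solution and let $\|v\|_\infty\le\delta$. Then $\psi_t(y^*+v)=b^t\cdot v$ and $\mathbf 1\cdot y^*=0$. By (2), (9) and Lemma 6,
$$\Phi(y^*+v)-\Phi(y^*)=\max_{b\in\Pi}\,(p-b)\cdot v\ \ge\ \theta\|v\|_\infty, \tag{10}$$
with $\theta>0$ independent of $m$. So all $m^{(T-1)R}$ distinguished solutions are strict local minimizers. Since the rows are independent, any two of them are more than $\delta$ apart.

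*Components.* The values $\Phi(y^*)=p\cdot y^*$ are bounded independently of $m$. Hence some interval $[z-\theta\delta,z)$ contains the values of at least
$$c'\delta\,m^{(T-1)R}=c''m^{k(n)}$$
distinguished solutions, with $c',c''>0$ independent of $m$. By (10), $\Phi\ge z$ on the boundary of the cube of radius $\delta$ around each of them. They therefore lie in different components of $\{\Phi<z\}$.

We may take $F>z$. Add one of these solutions, $x^*$, as a last evaluation point, with value $z$. A cone is strictly below its apex value at every other point, and $\Phi(x^*)<z$. So Property 4 gives a smooth $f$ with these data. Now $\tilde f=z$, and the region of uncertainty is the former set $\{\Phi<z\}$ with the single point $x^*$ removed. It has at least $c''m^{k(n)}$ components.

Taking $m$ proportional to $N$ completes the proof. ∎

## 4 Complexity of an arbitrary cover

In this section $\Psi$ is a generic envelope with at most $N$ sites. The constants in $O(\cdot)$ depend only on $n$.

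**Theorem 8.** *With $L=6+\log(n+1)$,*
$$V(n,N)=O\!\left(N^{\,n+1-(1-3/\sqrt L)\,2n/L}\right).$$

The proof has three steps. We split the space into boxes in which almost every nonlinear $h_x$ is nonlinear in only one variable. We then bound the number of vertices in a box in terms of the directions in which they have distant neighbors. Finally, an arithmetic argument limits the number of such directions.

### 4.1 Splitting into boxes

We use products $Q=Q_1\times\dots\times Q_n$ in which each $Q_i$ is a point or an open interval. A site $x$ is *cut in direction $i$* if $Q_i$ is an open interval containing $x_i$. The following partition is that of Overmars and Yap [13].

**Lemma 9.** *For every integer $r\ge1$, the space can be partitioned into at most $(4r+1)^n$ such boxes so that, in each of them, at most $N/r$ sites are cut in any given direction, and at most $n^2N/r^2$ sites are cut in more than one direction.*

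*Proof.* Suppose $Q_1,\dots,Q_{i-1}$ are chosen, and let $Z$ be the set of sites already cut, so that $|Z|\le(i-1)N/r$. Divide the $i$-th axis at $r$ quantiles of the $i$-th coordinates of all sites, and at $r$ quantiles of those of $Z$. This gives at most $4r+1$ points and open intervals. Each open interval cuts at most $N/r$ sites, of which at most $|Z|/r$ lie in $Z$. Sum the last bound over $i$. ∎

Fix $r\le\sqrt N$ and one box $Q$. Give a site the *label* $0$ if it is not cut, $i$ if it is cut only in direction $i$, and $*$ otherwise.

For each vertex in $Q$, choose $n+1$ active pairs whose vectors $b$ are affinely independent. The list of these vectors, each with the label of its site, is the *type* of the vertex. There are $O(1)$ types. Fix one, and let $\mathcal V$ be the set of vertices in $Q$ of that type. Let $I\subseteq\{1,\dots,n\}$ be the set of directions that occur as labels, and put $\kappa=n-|I|$.

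The *address* $a_i(y)$ records the position of $y_i$, including equalities, relative to the $i$-th coordinates of the sites cut in direction $i$. It takes at most $\nu=2N/r+1$ values.

Let $b$ be a vector of the type. Its intercept $\Psi(y)-b\cdot y$ is the least $c(x,b)$ among the sites $x$ that have the prescribed label and for which $(x,b)$ is compatible with $y$. Consequently, on $\mathcal V$, this intercept

- is always determined by $(a_1(y),\dots,a_n(y))$;
- is constant if the label is $0$;
- depends only on $a_i(y)$ if the label is $i$;
- takes at most $n^2N/r^2$ values if the label is $*$.

The $n+1$ intercepts determine $y$. So the addresses determine $y$. Also, since at most $\kappa+1$ labels equal $*$,
$$|\mathcal V|\le\nu^{\,n-\kappa}\,(n^2N/r^2)^{\kappa+1}. \tag{11}$$
This suffices when $\kappa$ is large. We now derive a second bound for small $\kappa$.

### 4.2 Free directions

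For each $i\in I$ choose a vector $b^i$ of the type with label $i$, and write $\gamma_i(y)=\Psi(y)-b^i\cdot y$. We may assume $b^i_i=1$. Indeed, subtracting $y_i$ from $\Psi$ and reversing the $i$-th axis gives an envelope with the same intercepts, in which each $b_i$ is replaced by $1-b_i$.

Let $y,y'\in\mathcal V$ with $y_i\le y_i'$, and let $x,x'$ be their sites paired with $b^i$. These sites are cut only in direction $i$. Hence $(x,b^i)$ is compatible with $y'$, and
$$\Psi(y)\le h_{x'}(y)=\gamma_i(y')+b^i\cdot y+(x_i'-y_i)^+.$$
It follows that
$$0\le\gamma_i(y)-\gamma_i(y')\le(x_i'-y_i)^+\le y_i'-y_i. \tag{12}$$

Put $\beta_i=y_i+\gamma_i(y)$ for $i\in I$, and $\beta_i=y_i$ for $i\notin I$. On $\mathcal V$ these functions have three properties.

- **(a)** $\beta_i$ is a nondecreasing 1-Lipschitz function of $y_i$.
- **(b)** Between vertices with the same address $a_i$, the increments of $\beta_i$ and $y_i$ are equal.
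- **(c)** $\beta_i$ does not take the same value at three different values of $y_i$.

Property (a) follows from (12), and (b) holds because $\gamma_i$ depends only on $a_i$. For (c), suppose $i\in I$, $y_i<y_i'$ and $\beta_i(y)=\beta_i(y')$. Then the last two inequalities in (12) are equalities. So $x_i'=y_i'$, and $(x',b^i-e_i)$ is active at $y$. By genericity only one site can be active at $y$ with this vector. Thus $y$ determines $y_i'$, which proves (c).

Let $\lambda_i(y)$ be the diameter of $\{y_i':y'\in\mathcal V,\ a_i(y')=a_i(y)\}$. Let $\Lambda$ be a positive integer depending only on $n$, to be fixed in section 4.3.

**Definition 10.** Let $t\in K\subseteq\{1,\dots,n\}$. A vertex $y\in\mathcal V$ is *$(K,t)$-free* if some $y'\in\mathcal V$ satisfies
$$a_i(y')=a_i(y)\quad(i\in K\setminus\{t\}),\qquad|\beta_t(y')-\beta_t(y)|>\Lambda\,\lambda_t(y).$$
It is *$K$-free* if it is $(K,t)$-free for every $t\in K$.

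The next counting argument is of Sauer–Shelah type. Neighbors in every direction are also the basis of the dimension introduced in [7].

**Lemma 11.** *If no vertex of $\mathcal V$ is $K$-free with $|K|>k$, then $|\mathcal V|=O(\nu^k)$.*

*Proof.* Fix $K$, $t$ and the addresses $a_i$ for $i\in K\setminus\{t\}$. We claim that the vertices with these addresses that are not $(K,t)$-free have at most $2\Lambda+3$ different addresses $a_t$.

Choose one such vertex for each value of $a_t$, and among them let $y$ have the least $\lambda_t$. If the claim fails, at least $\Lambda+2$ of the others lie on the same side of $y$ in coordinate $t$. Let $y'$ be the farthest. Between $y$ and $y'$ lie $\Lambda+1$ entire address classes of diameter at least $\lambda_t(y)$. By (a) and (b),
$$|\beta_t(y')-\beta_t(y)|\ge(\Lambda+1)\lambda_t(y),$$
and by (c) the left side is nonzero. So $y$ is $(K,t)$-free, a contradiction.

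Now take any $y\in\mathcal V$. Start from $K=\{1,\dots,n\}$ and, as long as possible, remove a $t$ for which $y$ is not $(K,t)$-free. The final set has at most $k$ elements. There are $O(1)$ possible sequences of removals, and at most $\nu^k$ choices for the addresses in the final set. By the claim, each removed address, taken in reverse order, then has at most $2\Lambda+3$ possible values. The addresses determine $y$. ∎

### 4.3 An arithmetic obstruction

We need a standard index estimate.

**Lemma 12.** *A sequence of vectors in $\{0,1\}^\mu$, none of which is an integer combination of its predecessors, has length at most $\mu+\frac12\mu\log\mu$.*

*Proof.* At each stage, consider the lattice generated by all the vectors so far, and its sublattice generated by those that raised the rank. A vector that raises the rank leaves the index unchanged, and there are $s\le\mu$ of these. Every other vector at least doubles the index.

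Project onto $s$ coordinates on which the rank-raising vectors are independent. The final index is then at most the absolute value of an $s\times s$ determinant with entries 0 and 1. By Hadamard's inequality this is at most $\mu^{\mu/2}$. ∎

**Lemma 13.** *For a suitable $\Lambda=\Lambda(n)$, if some vertex of $\mathcal V$ is $K$-free, then*
$$n+1-|K|\ \ge\ 2(n+1-\kappa)/L.$$

*Proof.* Let $y$ be $K$-free. Renumber the coordinates so that $K=\{1,\dots,k\}$ and $\lambda_1(y)\ge\dots\ge\lambda_k(y)$. Put
$$P=K\cap I,\qquad J=\{0,k+1,\dots,n\},\qquad\mu=|J|=n+1-k.$$
Let $B$ be the 0/1 matrix with rows $(1,b^i)$, $i\in P$, and columns $B_0,\dots,B_n$. Its rows are linearly independent. Below, $e_t$ is the unit vector of $\mathbb R^P$ if $t\in P$, and is zero otherwise.

*Exact relations.* For $t\in K$, take $y'$ as in Definition 10 and put
$$(v_0,v_1,\dots,v_n)=\frac{\big(\Psi(y)-\Psi(y'),\ y'-y\big)}{\beta_t(y')-\beta_t(y)}.$$
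For $i\in P\setminus\{t\}$ we have $\gamma_i(y')=\gamma_i(y)$. For $t<i\le k$ we have $|y_i'-y_i|\le\lambda_i(y)\le\lambda_t(y)$. With (a) and the definition of $\beta_t$, this shows that, for $\eta=1/\Lambda$,
$$v_t\ge1,\qquad Bv=(v_t-1)e_t,\qquad|v_i|\le\eta\quad(t<i\le k). \tag{13}$$

The set of $\eta\ge0$ for which (13) has a solution is a projection of a polyhedron, so it is closed. For given $n$ there are only finitely many systems of the form (13). We fix $\Lambda$ so large that each one that is solvable with $\eta=1/\Lambda$ is also solvable with $\eta=0$.

Dividing a solution with $\eta=0$ by $v_t$, we obtain for each $t\in K$ a vector $v^t$ with
$$v^t_t=1,\qquad v^t_i=0\quad(t<i\le k),\qquad Bv^t=\epsilon_te_t,\qquad0\le\epsilon_t<1. \tag{14}$$
Let $P_1=\{t\in P:\epsilon_t>0\}$.

*Directions outside $P_1$.* By (14), the vectors $v^t$ with $t\in K\setminus P_1$ are independent and lie in the kernel of $B$. Hence $k-|P_1|\le n+1-|P|$, that is,
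$$|P|\le|P_1|+\mu. \tag{15}$$

*Directions in $P_1$.* By (14) and induction on $t$,
$$B_t-\epsilon_te_t\in\operatorname{span}\{B_j:j\in J\}+\operatorname{span}\{e_i:i<t\}.$$
Let $z_i\in\{0,1\}^J$ be the part of row $i$ of $B$ in the columns $J$. Reading the last relation in the rows $i\ge t$, we find for each $t\in P_1$ a vector $u\in\mathbb R^J$ such that
$$z_i\cdot u=B_{it}\in\mathbb Z\quad(i\in P,\ i>t),\qquad z_t\cdot u=B_{tt}-\epsilon_t\notin\mathbb Z.$$
So $z_t$ is not an integer combination of the $z_i$ with $i>t$. Lemma 12, applied in decreasing order of $t$, gives $|P_1|\le\mu+\frac12\mu\log\mu$.

Finally $|P|\ge k-\kappa=n+1-\mu-\kappa$. With (15), this yields
$$n+1-\kappa\le3\mu+\tfrac12\mu\log\mu\le\tfrac12\mu L.\qquad∎$$

### 4.4 Proof of the estimates

*Proof of Theorem 8.* Put $\sigma=1/\sqrt L<\frac12$ and $r=\lfloor N^\sigma\rfloor$. There are $O(r^n)$ pairs formed by a box and a type.

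By (11), the types with a given $\kappa\ge2\sigma n$ contribute
$$O\big(r^n(N/r)^{n-\kappa}(N/r^2)^{\kappa+1}\big)=O\big(N^{n+1}r^{-\kappa-2}\big)=O\big(N^{\,n+1-2n/L}\big)$$
vertices.

For $\kappa<2\sigma n$, Lemmas 11 and 13 give $|\mathcal V|=O((N/r)^{n+1-\mu_0})$ with $\mu_0=(1-2\sigma)2n/L$. These types therefore contribute $O(N^{\,n+1-(1-\sigma)\mu_0})$ vertices. The theorem follows since $(1-\sigma)(1-2\sigma)\ge1-3\sigma$. ∎

*Proof of Theorem 1.* The lower estimate follows from Theorem 7. The upper estimate follows from Property 3 and Theorem 8. For large $N$, the constants are absorbed by changing each exponent by 1. ∎

*Remark.* For $G=[-1,1]^n$ and $f=0$, the function $-\Phi$ is the $\ell_1$ distance to the nearest evaluation point. So the same asymptotic exponent gives the largest number of strict local maxima of the $\ell_1$ distance to $N$ points. By Property 3 and Theorems 7 and 8, it also holds for $V(n,N)$.

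## 5 Conclusion

For every interval gradient satisfying (1), the cover built from $N$ values has, in the worst case, $N^{\,n-(2+o(1))n/\log n}$ strict local minima. The same holds for the number of components of the region of uncertainty. The constant 2 comes from a square root on both sides. Lines in a finite plane allow multiplication by integers up to about $\sqrt n$, hence about $\frac12\log n$ doublings. Hadamard's inequality shows that 0/1 coefficients allow essentially no more.

The result is asymptotic in $n$, uses one enclosure $G$ on the whole box, and allows arbitrary evaluation points. We have not shown that a particular Branch and Bound rule generates such points. The lower estimate applies to methods that list the local minima or the components, and it leaves open whether the single number $\min_X\Phi$ can be computed much faster.
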